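# How Much Extra Memory Is Needed to Round the Bundle Linear Program for Parallel Prefetching and Caching?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Albers and Witt approximate the stall time in a system with $D$ disks using a linear program over bundles of fetch intervals. They state that its fractional solutions can be rounded without loss if the cache has $D-1$ extra locations. We show that, when bundles may span all disks, this fails for every $D\ge2$, whatever rounding method is used. For $D\ge3$ we determine the correct number. With $\lfloor 3D/2\rfloor$ extra locations the loss is less than the time of one fetch, and with one location fewer the additive loss is unbounded. We also show that with $D-2$ extra locations the ratio between the best stall time and the value of the program is unbounded. Finally, a rounding that keeps to the intervals of an optimal fractional solution can lose a factor arbitrarily close to $D$, however large the cache is.

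## 1 Introduction

A processor that reads its data from disks spends much of its time waiting. Caching reduces this time by retaining blocks that will be needed again, and prefetching reduces it by loading blocks ahead of their use. The two techniques compete for the same memory and therefore have to be planned together. For parallel disks, the published algorithms with guarantees on the waiting time round a fractional plan, and they pay for the rounding with a few additional cache locations. We study how many are needed.

We use the model of Integrated Prefetching and Caching (IPC) due to Cao et al. [5] and Kimbrel and Karlin [8]. Each block resides on one of $D$ disks. A cache holds $k$ blocks, initially ones that are never requested. The requests $\sigma(1),\ldots,\sigma(n)$ are served in order. Each takes one time unit and needs its block in cache. A fetch takes $F$ time units and, when it starts, evicts an arbitrary block. A disk executes one fetch at a time, and different disks work in parallel. The *stall time* is the total time during which the processor waits. Let $\mathrm{OPT}_r$ be the minimum stall time with $k+r$ cache locations.

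Albers, Garg and Leonardi [2] solved the single disk problem by linear programming. For parallel disks their program charges stall time to each disk separately. They round it without loss using $D-1$ extra locations and obtain a $D$-approximation. Albers and Witt [3] let overlapping fetches on up to $z$ disks form a *bundle* that is charged only once. We write $\mathrm{LP}_z$ for the fractional optimum of their program with cache size $k$. They show $\mathrm{LP}_z\le(2D/z)\,\mathrm{OPT}_0$. They then state that the techniques of [2] turn a fractional solution of cost $C$ into a schedule of stall time $C$ with $D-1$ extra locations. Their 2-approximation for constant $D$ and their 1.5-approximation for $D=2$ rest on this step with $z=D$. Later, Albers and Büttner [1] used a different program to achieve stall time at most $\mathrm{OPT}_0$ with $2(D-1)$ extra locations. Ambühl and Weber [4] proved that the problem without extra locations is APX-hard. We know of no published lower bound on the extra memory needed to round these programs.

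In this paper we determine what rounding the bundle program can achieve. In Sec. 2 we consider roundings that, like the one in [2], select their fetch intervals from the fractional solution. We give an optimal solution of cost $\mathrm{OPT}_0$ on which all of them lose a factor close to $D$.

In Sec. 3 we prove lower bounds that hold for all schedules. For every $D\ge2$ and every $z$, the ratio $\mathrm{OPT}_{D-2}/\mathrm{LP}_z$ is unbounded. Thus no guarantee relative to the program survives if even one of the $D-1$ extra locations is removed. Our main result is that there are instances with fixed $F$ and $k$ and arbitrarily large stall time on which
$$\mathrm{OPT}_r\ge(1+\varepsilon_D)\,\mathrm{LP}_D .$$
Here $\varepsilon_D>0$ depends only on $D$, and $r=\lfloor3D/2\rfloor-1$ for $D\ge3$, while $r=1$ for $D=2$. In particular, the rounding statement of [3] is false for every $D\ge2$.

In Sec. 4 we prove the matching upper bound $\mathrm{OPT}_{\lfloor3D/2\rfloor}<\mathrm{LP}_z+F$. Hence, for $z=D\ge3$, rounding with bounded additive loss requires exactly $\lfloor3D/2\rfloor$ extra locations. For $D=2$ we leave open whether the number is 2 or 3.

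Our lower bounds concern the linear program and need no complexity assumption. The constant $\varepsilon_D$ that we obtain is very small. We do not rule out that the approximation factors stated in [3] can be reached with $D-1$ extra locations by another argument.

## 2 Rounding Within the Support

### 2.1 The Linear Program

An interval $I=(i,j)$, $0\le i<j\le n$, stands for the time between the services of $\sigma(i)$ and $\sigma(j)$. It *covers* the requests $i+1,\ldots,j-1$ and has length $|I|=j-i-1\le F$. Each disk has its own copy of each interval. We need only the following facts about the bundles of [3].

- A bundle $B$ contains at most one interval per disk. Its cost $s(B)$ is the least sum of stall times $h_B(p)\ge0$, placed before the requests $p$, such that $|I|+\sum_{i<p\le j}h_B(p)\ge F$ for all $I=(i,j)\in B$.
- Every single interval is a bundle. If $z=D$, then so is every set of $D$ intervals of equal length, one per disk, that cover a common request or are all equal to $(0,1)$. In these cases $s(B)=F-|I|$ for $I\in B$.

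The program has a weight $x(B)\in[0,1]$ for each bundle. Variables $f_{I,a},e_{I,a}\in[0,1]$ give the amounts of block $a$ fetched and evicted in $I$. Put $x(I)=\sum_{B\ni I}x(B)$. We minimize $\sum_Bx(B)s(B)$ subject to the following constraints.

- **(L1)** On each disk, the intervals covering a given request have total weight at most 1.
- **(L2)** $\sum_af_{I,a}=\sum_ae_{I,a}\le x(I)$ for each $I$.
- **(L3)** $f_{I,a}=e_{I,a}=0$ if $I$ covers a request to $a$, and $f_{I,a}=0$ if $a$ is not on the disk of $I$.
- **(L4)** Before its first request, a block is fetched to extent 1 and not evicted. Between consecutive requests it is fetched and evicted to the same extent, which is at most 1. After its last request, or if it is an initial block, it is evicted to extent at most 1.

The treatment of initial blocks and last requests is implicit in [3]. One sentence there also restricts evictions to the disk of $I$. This conflicts with the model of [3] and with its proof of the bound on $\mathrm{LP}_z$, so we allow arbitrary evictions.

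For $z=1$ this is the program of [2], where it is shown that $\mathrm{OPT}_{D-1}\le\mathrm{LP}_1$. Splitting bundles into single intervals gives
$$\mathrm{OPT}_{D-1}\le z\cdot\mathrm{LP}_z .\tag{1}$$
We use (1) only for comparison.

### 2.2 Losing a Factor of $D$

A schedule *follows* a fractional solution if, on each disk, it executes its fetches in distinct intervals of positive weight, no two of which cover a common request. We construct a solution in which intervals chosen in this way rarely share their stall time.

Let $M>D$ be a prime, let $R$ be large, and put $F=10M$ and $Q=2RM^2+3$. Each disk has blocks numbered $1,\ldots,Q$, and $k=DQ$. Each disk $d$ also has $M$ *lanes* $\ell=0,\ldots,M-1$ of $Q$ intervals each. The $j$-th interval of a lane is $(E(j-1),E(j)+1)$, where $E(j)=\sum_{j'\le j}(F-\gamma(j'))$. The deficits $\gamma$ are defined as follows.

- $\gamma(1)=F$, $\gamma(2)=2(M-\ell)$ and $\gamma(Q)=2\ell$.
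- For each *round* $\rho=0,\ldots,RM-1$ and each $i=0,\ldots,M-1$, we set $\gamma(4+2(\rho M+i))=1$ if $\ell\equiv i+d\rho\pmod M$.
- All other deficits are 0.

Every lane has total deficit $C=F+2M+RM$, so $E(Q)=QF-C$ in all lanes. For $2\le j<Q$, the value $E(j)$ is strictly increasing in $\ell$ on each disk, and it varies by less than $2M$ over all disks and lanes. Hence, for $j\ge2$, all $j$-th intervals cover at least $D$ common requests.

For $j<Q$, the $D$ blocks numbered $j$ are requested at positions covered by all $(j+1)$-st intervals. The blocks numbered $Q$ are requested at positions $E(Q)+1,\ldots,E(Q)+D$, beginning with disk 1. All other requests are to block 1 of disk 1.

For each $j$, the $j$-th intervals have the same multiset of lengths on every disk. We group them into $M$ bundles of equally long intervals, each of weight $1/M$. Weights of identical bundles are added. Each $j$-th interval fetches $1/M$ of block $j$ and evicts the same amount of an initial block. This solution is feasible and has cost $C$.

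It is optimal. In any solution, the intervals of disk 1 inside $(0,E(Q)+1)$ have total weight at least $Q$. By (L1) they satisfy $\sum x(I)|I|\le E(Q)$, so the cost is at least $QF-E(Q)=C$. Likewise $\mathrm{OPT}_0\ge C$, and running all disks along one lane shows $\mathrm{OPT}_0=C$.

A schedule that follows this solution uses exactly one $j$-th interval on each disk, for each $j$. From $j=2$ on, its lane on a disk cannot decrease, since otherwise two consecutive intervals would cover a common request. There are thus fewer than $DM$ lane changes in total.

Divide the rounds into $R$ groups of $M$ consecutive rounds. In at least $R-DM$ groups, each disk $d$ stays in one lane $\ell_d$ and so uses $M$ intervals of deficit 1. Two disks $d\ne d'$ use such intervals with the same index only in the one round of the group with $\ell_d-d\rho\equiv\ell_{d'}-d'\rho\pmod M$. Intervals with different even indices cannot share stall time. The stall time is therefore at least $(R-DM)(DM-D^2)$. Its ratio to $C$ tends to $D(1-D/M)$ as $R$ grows.

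**Theorem 1.** *Let $z=D\ge2$ and $\varepsilon>0$. There are an instance and an optimal fractional solution of cost $\mathrm{OPT}_0$ such that every schedule following this solution has stall time at least $(D-\varepsilon)\,\mathrm{OPT}_0$, for any number of extra cache locations.*

## 3 Bounding the Extra Memory from Below

We now turn to arbitrary schedules. We first reduce the design of request sequences to counting fetches in prescribed windows. We then give two constructions.

### 3.1 Layouts and Tests

We work on a line $[0,L]$ whose unit segments $[y-1,y]$ are called *cells*. Cell $y$ will become a group of consecutive requests, and a fetch will last for $\varphi$ cells. All positions are integers.

**Definition 2.** *A* layout *with parameters $\varphi\ge2$ and $M\ge1$ consists of lanes and tests.*

- *Each disk has $M$* lanes. *A lane is a set of non-overlapping intervals in $[0,L]$ of length $\varphi$ or $\varphi-1$. Those of length $\varphi-1$ are* short.
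- *The short intervals are partitioned into* steps. *A step consists of $D$ intervals, one per disk, that contain a common cell. The* cost *of the layout is the number of steps divided by $M$.*
- *Test $j$, $1\le j\le J$, has a* head *$u_j>0$ and, for each disk $d$, a* tail *$v_{j,d}$ with $u_j<v_{j,d}<L$. Its* window *on disk $d$ is $[u_j,v_{j,d}]$. Heads are increasing in $j$, and the tails of each disk are non-decreasing in $j$.*
- *Let $n_d(u,v)$ be the average, over the lanes of disk $d$, of the number of intervals inside $[u,v]$. Test $j$ has* demand *$c_j=\lfloor\sum_dn_d(u_j,v_{j,d})\rfloor$. We require $c_1\ge\cdots\ge c_J$.*

**Definition 3.** *An* $r$-run *of a layout consists of times $0=T(0),\ldots,T(L)$ with $T(y)\ge T(y-1)+1$ and, for each disk, non-overlapping fetches of duration $\varphi$ in $[0,T(L)]$. Let $N_d(t,t')$ be the number of fetches of disk $d$ inside $[t,t']$. Every test must satisfy*
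$$\sum_dN_d\bigl(T(u_j-1),\,T(v_{j,d}+1)\bigr)\ge c_j-r .\tag{2}$$
*The* stall time *of the run is $T(L)-L$.*

**Lemma 4.** *Suppose a layout has cost $C$ and all its $r$-runs have stall time at least $C'$. Then there are integers $k$ and $Z$ such that, with $F=\varphi Z$, for every $R\ge1$ some request sequence satisfies*
$$\mathrm{LP}_D\le F+RZC\qquad\text{and}\qquad\mathrm{OPT}_r\ge RZC'.$$
*If the layout has no steps, the first bound holds for every $\mathrm{LP}_z$.*

*Proof.* Discard the lane intervals that lie in no window of their disk. For each remaining interval $I$ of a lane of disk $d$, let $j(I)$ be the first test whose window on $d$ contains $I$. Put $u_0=0$. There are three kinds of blocks.

- For each such $I$, a block $a_I$ on disk $d$ is requested in every cell except those inside $[u_{j(I)-1},v_{j(I),d}]$.
- Blocks $b_1,\ldots,b_{c_1}$ reside on disk 1. In the cells inside $[u_{j-1},u_j]$ we request $b_1,\ldots,b_{c_j}$. None of them is requested after $u_J$.
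- A filler block on disk 1 is requested in every cell.

Let $k$ be the number of blocks $a_I$ plus one, and let $Z=k+c_1$. Each cell becomes $Z$ requests, namely its blocks in any order, padded with the filler. The request sequence consists of $R$ copies of these $LZ$ requests. Each copy has its own blocks, apart from the filler, and is preceded by a *prefix* of $ZF$ requests to the filler.

*Schedules.* Consider a schedule with $k+r$ locations and one of the copies. Measure time in units of $Z$ from the end of the prefix, and let $T(y)$ be the time at which cell $y$ is completed.

Fix a test $j$. If a block $a_I$ of disk $d$ is not requested in cell $u_j$, then $j(I)\le j$, and its next request is in cell $v_{j(I),d}+1\le v_{j,d}+1$. Hence there are $k+c_j$ blocks that are requested in the cells $u_j,\ldots,v_{j,d}+1$, where $d$ is the disk of the block. Just before time $T(u_j-1)$, at most $k+r$ of them are in cache or being fetched. The others must be fetched afterwards, which gives (2). Each copy thus yields an $r$-run, and $\mathrm{OPT}_r\ge RZC'$.

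*The fractional solution.* A lane interval becomes the interval covering the requests of its cells. Each step, and each interval of length $\varphi$, is a bundle of weight $1/M$. The filler is fetched in $(0,1)$ at cost $F$. Each prefix is divided into $Z$ intervals of length $F$, and we reserve one of weight 1 for each other block of the copy, on the disk of that block. Then (L1) holds and the cost is $F+RZC$.

Cut every block into $M$ pieces and mark one piece of each $a_I$. The prefix loads all pieces of the copy except the marked pieces with $j(I)=1$. Lane interval $I$ loads the marked piece of $a_I$ unless it is in cache.

We process the intervals in order of their left ends, breaking ties by right ends. When an interval is processed, call a piece *needed* if it has been or is now being loaded and its block has a request after the start of the interval. There is one exception: the marked piece of $a_I$ is not needed at intervals that start at or after $u_{j(I)-1}$ and precede $I$.

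Suppose the current interval starts in $[u_{j-1},u_j)$, where the prefix counts as $j=1$. At most $k+c_j$ blocks have needed pieces. At least $Mc_j$ lane intervals lie in the windows of test $j$. They satisfy $j(I)\le j$ and are yet to be processed, so their marked pieces are not needed. Hence at most $kM$ pieces are needed. This also holds from $u_J$ on, when only $k$ blocks remain. Whenever we load a piece, we can therefore evict one that is not needed.

An evicted piece either belongs to a block without further requests or is the marked piece of some $a_I$. In the latter case the evicting interval starts at or after $u_{j(I)-1}$. It ends no later than $I$, because it precedes $I$ and lengths differ by at most one cell. So the piece is evicted and reloaded between the same two requests to $a_I$. Constraints (L2)–(L4) follow. □

The condition $c_1\ge\cdots\ge c_J$ will be easy to meet. In both constructions we may insert $\varphi$ cells directly after a head $u_j$ and continue the lanes periodically through them. This preserves all residues modulo $\varphi$, raises $c_j$ by $D$, and leaves later demands unchanged. We do this as often as necessary for $j=J-1,\ldots,1$ and do not mention it again.

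### 3.2 Using Fewer than $D-1$ Extra Locations

Our first layout has cost 0. Its windows are nested, so that we can make each disk in turn lose one fetch while its lanes lose only $1/D$ on average.

Let $M=D$, $\beta_d=5(D+1)^{D-d}$ and $\varphi=\beta_0$. For a word $\pi$ of length at most $D$ over $\{1,\ldots,D\}$, put $\alpha(\pi)=\sum_i\pi_i\beta_i$. In the rest of this section all congruences are modulo $\varphi$. We define a list of points $S(\pi)$ recursively.

- If $|\pi|=D$, the list consists of one head $u(\pi)\equiv\alpha(\pi)+4$.
- If $|\pi|=d-1<D$, it consists of $S(\pi1),\ldots,S(\pi D)$, followed by tails $v(\pi1),\ldots,v(\pi D)$ for disk $d$. Writing $p_\ell=\alpha(\pi\ell)$ and $p_0=p_D-\varphi$, we require $v(\pi\ell)\equiv p_{\ell-1}$.

We place the list of the empty word on the line with distances of at least $2\varphi$. For each $\pi$ of length $d-1$, lane $\ell$ of disk $d$ receives all intervals of length $\varphi$ that lie between the first and last point of $S(\pi)$ and have endpoints congruent to $\alpha(\pi\ell)$. Each word $\omega$ of length $D$ gives a test with head $u(\omega)$ and tails $v(\omega_1\cdots\omega_d)$, $1\le d\le D$. In lexicographic order, heads and tails are monotone as required.

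The number of intervals of length $\varphi$ with endpoints congruent to $\theta$ in a window $[y,y']$ is
$$\Gamma(\theta;y,y')=\lfloor(\theta-y)/\varphi\rfloor+\lfloor(y'-\theta)/\varphi\rfloor .$$
Fix a test $\omega$ and a disk $d$. Write $\omega_1\cdots\omega_d=\pi\ell$, and let $[u,v]$ be the window. Since $4+D\sum_{i>d}\beta_i=\beta_d-1$, there are integers $\lambda,\lambda'$ with
$$u=\bar u+\lambda\varphi,\qquad v=p_{\ell-1}+\lambda'\varphi,\qquad p_\ell+4\le\bar u<p_\ell+\beta_d .$$
Put $q_d=\lambda'-\lambda-1$. For $p_{\ell-1}<\theta\le p_{\ell-1}+\varphi$, the value $\Gamma(\theta;u,v)$ is $q_d-1$ if $\theta<\bar u$ and $q_d$ otherwise. Only lane $\ell$ is in the first case. Thus $n_d(u,v)=q_d-1/D$, and the test has demand $\sum_dq_d-1$. The same calculation gives
$$\Gamma(\theta;u-1,v+2)=q_d-1\qquad\text{for }p_{\ell-1}+2<\theta\le p_\ell+2 .\tag{3}$$

Suppose a run has stall time less than 1. Then $[T(u-1),T(v+1)]\subseteq[u-1,v+2]$ for every window. We choose a test letter by letter. Given $\pi$ of length $d-1$, consider the time halfway between the last head of $S(\pi)$ and $v(\pi1)$. If disk $d$ is fetching at this time, let $\theta$ be the start of that fetch. Otherwise let $\theta$ be the time itself.

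The point $\theta$ lies in all windows of disk $d$ within $S(\pi)$, and in the interior of no fetch of that disk. Hence $N_d(u-1,v+2)\le\Gamma(\theta;u-1,v+2)$ for these windows. The $D$ ranges in (3) cover all real residues modulo $\varphi$, and we append the letter $\ell$ whose range contains that of $\theta$.

For the resulting test, the left side of (2) is at most $\sum_dq_d-D$. This is the demand minus $D-1$. Therefore every $(D-2)$-run has stall time at least 1, and Lemma 4 yields the following.

**Theorem 5.** *For every $D\ge2$ there are $F$ and $k$ such that, for every $R$, some request sequence has $\mathrm{LP}_z\le F$ for all $z$ and $\mathrm{OPT}_{D-2}\ge R$.*

In view of (1), the least $r$ for which $\mathrm{OPT}_r/\mathrm{LP}_z$ is bounded is exactly $D-1$.

### 3.3 Shifting Phases by Bundles

From now on let $r=\lfloor3D/2\rfloor-1$ if $D\ge3$, and $r=1$ if $D=2$. In all cases
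$$r+\frac54\le\frac{3D+1}2-\frac1D .\tag{4}$$
Put $\varphi=M=28D$ and $K=3\varphi$.

The idea is as follows. The tails of a test are separate, so each disk of a run can be made to waste almost a whole fetch at its tail. The head is common to all disks, and there the run can be made to waste about half a fetch per disk. The lanes avoid nearly all of this waste, because bundles let them change their alignment without ever being idle.

All lanes start at 0 and consist of abutting intervals. The line alternates between *stretches* and *transitions*, and short intervals occur only inside transitions. In a stretch, the endpoints of all lanes of disk $d$ have the same residue, the *phase* of $d$.

**Lemma 6.** *Any two vectors of phases can be joined by a transition with exactly $\varphi^2$ steps, i.e., of cost $\varphi$.*

*Proof.* A short interval lowers the residue of its lane by 1. Suppose the phase of a disk has to decrease by $a\in\{0,\ldots,\varphi-1\}$. We give each of its $\varphi$ lanes $a$ short intervals and give one lane $\varphi(\varphi-a)$ more. This has the desired effect and uses $\varphi^2$ short intervals. Order them arbitrarily on each disk.

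The $i$-th step consists of the $i$-th short interval of each disk. To place it, choose a cell $y$ at least $2\varphi$ beyond that of the previous step, such that $y$ is not congruent to the current residue of any of the $D$ lanes involved. This is possible as $\varphi>D$. In each of these lanes, the interval containing cell $y$ still contains it after being shortened by one cell at its right end. □

For a position $y$ in a stretch, let $\tau(y)$ be $y$ plus $\varphi$ times the number of earlier transitions. Note that $\tau(y)\equiv y$. All heads and tails will lie in stretches, at distance at least $\varphi$ from each other and from the transitions. Every tail of disk $d$ will be congruent to the phase of $d$. Let $w_d(u)\in\{0,\ldots,\varphi-1\}$ be the distance from a head $u$ to the next endpoint on disk $d$. Since a lane has on average $\varphi$ short intervals per transition, every window satisfies
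$$\varphi\,n_d(u,v)=\tau(v)-\tau(u)-w_d(u).\tag{5}$$

The line consists of a first stretch, $K$ *layers* of stretches, and a last stretch. Consecutive stretches are joined by transitions. In the first and last stretch all phases are 0. The last stretch contains the *final tail* $L-1\equiv0$. There are two kinds of tests.

The *spine* has a head at position $\varphi$ of the first stretch. In each layer it has one stretch, with all phases 0, containing a tail $v\equiv0$ and the head $v+\varphi$. The test at each of these $K+1$ heads uses the next tail of the spine for all disks. The last one uses the final tail.

A *strand* has a *type*, which is a family of residues $(a_{i,d},b_{i,d})$ for $1\le i\le K$ and $1\le d\le D$. The strand has a head $u^0\equiv0$ in the first stretch, which we regard as layer 0. In layer $i\ge1$ it has $D$ consecutive stretches. In the $d$-th of them, disk $d$ has phase $b_{i,d}$ and all other disks have phase $a_{i,d}$. This stretch contains a tail $v^{i,d}\equiv b_{i,d}$ for disk $d$, followed by a head $u^{i,d}\equiv a_{i,d}$. Each head of the strand in layer $i<K$ has the test with tails $v^{i+1,1},\ldots,v^{i+1,D}$. The heads in layer $K$ use the final tail for all disks.

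Put $V=3D(K+2)\varphi$. We take $V+1$ *groups* of strands, each containing one strand of every type. In the first stretch and in every layer the spine comes first, followed by the strands, group by group and always in the same order. Heads and tails are then monotone, so we have a layout. Its cost is $C_0=\tau(L)-L$.

### 3.4 Accumulating Delay

We need a fact about points on a circle. For an integer $y$, let $\langle y\rangle$ be the number in $\{1,\ldots,\varphi\}$ congruent to $y$.

**Lemma 7.** *For all integers $\theta_1,\ldots,\theta_D$ there are integers $p_1,\ldots,p_D$ with $\langle\theta_d-p_d\rangle\ge3$ such that the sums $W_d=\sum_{d'\ne d}\langle\theta_{d'}-p_d\rangle$ satisfy*
$$\sum_dW_d\ge\varphi\Bigl(\frac{D(D+1)}2-1\Bigr)-2D^2 .$$

*Proof.* We may assume $0\le\theta_1\le\cdots\le\theta_D<\varphi$. Let $h(i,j)=\theta_j-\theta_i$ for $j>i$, and $h(i,j)=\varphi+\theta_j-\theta_i$ for $j\le i$. Then $\langle\theta_j-\theta_i\rangle\ge h(i,j)$. We have $h(i,i)=\varphi$, and $h(i,j)+h(j,i)=\varphi$ for $i\ne j$. So all values of $h$ sum to $\varphi D(D+1)/2$.

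First take $p_d=\theta_{d-1}$, with cyclic indices. The terms missing from $\sum_dW_d$ are the $h(d-1,d)$, and they sum to $\varphi$. Now, whenever $\langle\theta_d-p_d\rangle\le2$, replace $p_d$ by $\theta_d$. This makes $\langle\theta_d-p_d\rangle=\varphi$ and lowers each term of $W_d$ by at most 2. □

**Lemma 8.** *Every $r$-run of the layout of Sec. 3.3 has stall time greater than $C_0+\varphi$.*

*Proof.* Let $\delta(y)=T(y)-\tau(y)$ be the *delay* at position $y$. It is non-decreasing within each stretch and non-negative in the first one. Suppose for a contradiction that $\delta(L)\le\varphi$.

Let $\iota_d(t)$ be the idle time of disk $d$ in $[0,t]$, and let $X_d(t)=t-\iota_d(t)$ be its busy time. For $t'-t\ge\varphi$ we have $N_d(t,t')=\lfloor X_d(t')/\varphi\rfloor-\lceil X_d(t)/\varphi\rceil$. For a test with head $u$ and tails $v_d$, define
$$A=\sum_d\Bigl(\varphi\Bigl\lceil\frac{X_d(T(u-1))}\varphi\Bigr\rceil-\tau(u)-w_d(u)\Bigr),\qquad
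G=\sum_d\Bigl(\varphi\Bigl\lfloor\frac{X_d(T(v_d+1))}\varphi\Bigr\rfloor-\tau(v_d)\Bigr).$$
By (5), $G-A=\varphi\sum_d(N_d-n_d)$. The demand exceeds $\sum_dn_d-1$, so (2) implies
$$G-A>-(r+1)\varphi .\tag{6}$$

*Choosing a strand.* The time periods of the $K+1$ tests of the spine are disjoint. By (2) and (5), the total busy time of the disks is at least $D(\tau(L)-1-(K+1)\varphi)-(K+1)r\varphi$. Since $T(L)\le\tau(L)+\varphi$, the total idle time is at most
$$D(1+\varphi)+(K+1)(D+r)\varphi\le V.$$
The non-decreasing function $y\mapsto\sum_d\lfloor\iota_d(T(y))\rfloor$ therefore increases at most $V$ times. Each group occupies one contiguous part of each layer. Hence there is a group such that, on its part of layer $i$, each $\lfloor\iota_d(T(y))\rfloor$ equals a constant $\theta_{i,d}$, for all $i=1,\ldots,K$. Put $\Theta_i=\sum_d\theta_{i,d}$ and $\Theta_0=\Theta_1$. These sums are non-decreasing in $i$.

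Apply Lemma 7 to each layer to obtain $p_{i,d}$ and $W_{i,d}$. Put $\Delta_{i,d}=i-\lfloor W_{i,d}/D\rfloor$. Then
$$D\Delta_{i,d}+W_{i,d}\ge Di .\tag{7}$$
Lemma 7, inequality (4) and $\varphi/4=7D$ give
$$\sum_d(\Delta_{i,d}-\varphi)\le Di+3D-\varphi\Bigl(\frac{3D+1}2-\frac1D\Bigr)\le Di-4D-(r+1)\varphi .\tag{8}$$
From the chosen group take the strand of type
$$a_{i,d}\equiv p_{i,d}+2-\Delta_{i,d},\qquad b_{i,d}\equiv\theta_{i,d}-1-\Delta_{i,d}.$$
Call its head $u^{i,d}$ *late* if $\delta(u^{i,d}-1)\ge\Delta_{i,d}$. The head $u^0$ is late by definition.

*Late heads.* We claim that a late head in layer $i$ has
$$A\ge Di-2D-\Theta_i .\tag{9}$$
For $u^0$ this holds because $w_d(u^0)=0$ and $X_d(T(u^0-1))\ge\tau(u^0)-2-\theta_{1,d}$ for all $d$. For $u=u^{i,d}$ and every disk $d'$ we have
$$X_{d'}(T(u-1))>\tau(u)+\Delta_{i,d}-2-\theta_{i,d'} .$$
The right side is congruent to $p_{i,d}-\theta_{i,d'}$, so the next larger multiple of $\varphi$ exceeds it by $\langle\theta_{i,d'}-p_{i,d}\rangle$. Moreover, $w_{d'}(u)=0$ for $d'\ne d$. For disk $d$ we have $w_d(u)\equiv b_{i,d}-a_{i,d}$, and hence $w_d(u)=\langle\theta_{i,d}-p_{i,d}\rangle-3$. Summing over the disks gives $A\ge D(\Delta_{i,d}-2)-\Theta_i+W_{i,d}$. Now (9) follows from (7).

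*Every layer has a late head.* Suppose the strand has a late head in layer $i-1$ but none in layer $i$. For $v=v^{i,d}$ we then have $\delta(v+1)\le\delta(u^{i,d}-1)<\Delta_{i,d}$. Thus
$$X_d(T(v+1))<\tau(v)+1+\Delta_{i,d}-\theta_{i,d},$$
and the right side is a multiple of $\varphi$ by the choice of $b_{i,d}$. By (8), the test at the late head of layer $i-1$ has
$$G\le\sum_d(1+\Delta_{i,d}-\theta_{i,d}-\varphi)\le D(i-1)-2D-\Theta_i-(r+1)\varphi .$$
Together with (9) and $\Theta_{i-1}\le\Theta_i$, this contradicts (6).

*The final test.* By induction there is a late head in layer $K$. Its test uses the final tail, so $G\le D(1+\delta(L))-\Theta_K$. With (9) we obtain
$$G-A\le D(3+\varphi-K)=D(3-2\varphi)\le-\tfrac32D\varphi\le-(r+1)\varphi ,$$
which again contradicts (6). □

Applying Lemma 4 and putting $C=ZC_0$, we obtain the main result of this section.

**Theorem 9.** *Let $r=\lfloor3D/2\rfloor-1$ if $D\ge3$, and $r=1$ if $D=2$. There are positive integers $F$, $k$ and $C$, depending only on $D$, such that for every $R$ some request sequence satisfies*
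$$\mathrm{LP}_D\le RC+F\qquad\text{and}\qquad\mathrm{OPT}_r\ge R(C+F).$$
*In particular, $\mathrm{OPT}_r-\mathrm{LP}_D$ is unbounded, and $\mathrm{OPT}_r\ge(1+\varepsilon_D)\,\mathrm{LP}_D$ for large $R$, where $\varepsilon_D=F/(2C)$.*

## 4 Achieving the Bound $\lfloor3D/2\rfloor$

Consider a fractional solution of cost $C$, for any $z$. We serve the requests at the times that the solution suggests and let the disks fetch in evenly staggered slots. Request $i$ starts at time
$$t_i=i-1+\sum_{p\le i}\sum_Bx(B)h_B(p),$$
and $t_0=-1$. For times $u<v$, let $P_d(u,v)$ be the number of blocks of disk $d$ having a request whose service ends after $u$ and starts before $v$.

**Lemma 10.** *For each time $u$ there are numbers $m_d\ge0$ with $\sum_dm_d\le k$ such that $P_d(u,v)<m_d+(v-u)/F$ for all $d$ and all $v>u$. If $P_d(u,v)>0$, then also $P_d(u,v)<v/F$.*

*Proof.* For $s<s'$, consider the intervals of disk $d$ inside $(s,s')$. For each such $I=(i,j)$ and each $B\ni I$, multiply the inequality $F\le|I|+\sum_{i<p\le j}h_B(p)$ by $x(B)$, and sum. By (L1), and because a bundle has at most one interval per disk, these intervals have total weight at most $(t_{s'}-t_s-1)/F$.

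Let $s$ be the first request whose service ends after $u$. If there is none, the lemma is trivial. Consider the amount of each block in cache after the fetches and evictions of all intervals $(i,j)$ with $i<s$. By (L2)–(L4) these amounts are non-negative and sum to $k$. Let $m_d$ be their sum over the blocks of disk $d$.

Let $s'$ be the last request starting before $v$. We may assume that it exists and that $s'\ge s$, since otherwise $P_d(u,v)=0$. If a block is requested among $s,\ldots,s'$, then its amount plus the amount fetched inside $(s,s')$ is at least 1. As $t_{s'}-t_s-1<v-u$, the first claim follows. The second holds because all these blocks are fetched completely inside $(0,s')$. □

The *slots* of disk $d$ are the time intervals of length $F$ starting at $(i+d/D)F$, $i\in\mathbb Z$. The *gap* of a request extends from the end of the previous request to the same block, or from $-\infty$, to the start of its own service.

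We go through the slots of each disk backwards in time. Among the unassigned gaps of that disk that contain the current slot, we assign the slot to one with the earliest left end, if there is any. Backward greedy rules of this kind are due to Kimbrel and Karlin [8]; see also [6, 7]. The gap of every first request eventually receives a slot, possibly at a negative time.

A block is fetched in the slots assigned to its gaps. It is *held* during its requests, throughout its unassigned gaps, and from the start of an assigned slot to the end of that gap. All these periods are closed on the left and open on the right.

Fix a time $u$ and a disk $d$. Call a gap *open* if it belongs to the first request to its block whose service ends after $u$. A block is held at time $u$ exactly if it has an open gap and this gap has no slot starting after $u$. Let $h_d\in(0,F]$ be the time from $u$ to the start of the next slot. Let $S$ be the first slot starting after $u$ that is not assigned to an open gap, and suppose that $g$ slots start after $u$ and before $S$. Then $S$ ends at $v=u+h_d+(g+1)F$.

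Every open gap that ends at or after $v$ has a slot later than $S$. Otherwise it was a candidate for $S$, so $S$ was assigned to a gap with left end at most $u$, and such a gap is open. Consequently, the open gaps of the held blocks and the gaps of the $g$ slots all end before $v$. The number $H_d$ of held blocks of disk $d$ thus satisfies
$$H_d\le P_d(u,v)-g<m_d+1+h_d/F .$$
Since the slots are evenly staggered, $\sum_dh_d\le F(D+1)/2$. Hence $\sum_dH_d<k+(3D+1)/2$, and by integrality at most $k+\lfloor3D/2\rfloor$ blocks are held at any time. Whenever a fetch starts, we can therefore evict a block that is not held. A fetch of a block that is still in cache is skipped.

If $H_d\ge1$, the second part of Lemma 10 gives $1<v/F-g=(u+h_d)/F+1$, and so $u>-F$. Shifting the whole schedule by less than $F$ therefore makes all times non-negative. Its stall time is then less than $C+F$. If integral times are required, we round all times down. This preserves durations and precedence constraints. An optimal solution has $C\le nF$, so only $O(n)$ slots per disk have to be examined.

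**Theorem 11.** *For all $D$ and $z$, an optimal fractional solution can be converted in polynomial time into a schedule that uses at most $\lfloor3D/2\rfloor$ extra cache locations and has stall time less than $\mathrm{LP}_z+F$. For $z=D\ge3$, by Theorem 9, no smaller number of extra locations suffices, even if the additive term $F$ is replaced by an arbitrary function of $D$, $F$ and $k$.*
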